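# On the Profit Lost by Bidding Lossy Storage Devices under Persistent Market Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A storage asset enters an electricity market through a bid curve, so its net output cannot fall when the price rises. We ask how much expected arbitrage profit this restriction can cost a price taker that starts empty. The device has round-trip efficiency η. Discounted prices are nonnegative and form a stochastically monotone Markov process whose conditional mean has slope at most ρ < 1.**

**For a device that can fill or empty in one period, we determine the worst-case ratio of optimal profit to bidding profit exactly. It is 1 when ρ ≤ η. Otherwise it is an explicit interpolation Γ of (1 + ln η / ln ρ)/2. For any device whose storage-side charge limit is at least its discharge limit, the ratio lies between Γ and Γ + 1/2. The extremal prices have state-dependent noise. For these devices, additive autoregressive noise already causes a loss whenever ρ > η, and for every η < 1 the worst-case ratio is unbounded as ρ approaches 1.**

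## I. Introduction

Storage assets earn revenue by moving energy from cheap hours to expensive ones. In an organized market the owner submits a curve that offers more energy at higher prices, and the clearing price selects a point on it. An operating policy can therefore be implemented only if it is monotone in the current price.

When prices persist, the current price is also a forecast, and monotonicity is no longer automatic. An owner may want to sell at a low price because replacing the energy will be cheap, yet hold at a higher price because the conversion loss on the replacement would cost too much.

In [1], Kefayati and Baldick derive a threshold policy for a lossless device under Markov prices and identify it with the optimal bidding strategy. They leave lossy devices to future work. Threshold policies and bid curves under independent prices are developed in [2]–[4], and in [5] bid curves are optimized over a finite set of scenarios. The closest work to ours is that of Secomandi [6], who allows losses and Markov prices and gives sufficient conditions for the optimal inventory targets to be monotone in the price. Our case ρ ≤ η is a result of that kind and is not claimed as new. Van de Ven *et al.* [7] show that monotonicity can fail, using a price chain that is not stochastically monotone. We know of no earlier bound on the profit lost when it fails.

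In this paper we determine how far the equivalence between operating and bidding extends to lossy devices. We construct a bidding strategy with a guarantee that depends only on efficiency and persistence. We then construct prices on which no bidding strategy has a better guarantee for a device that fills or empties in one period, even if it uses the whole price history.

Three ingredients are borrowed. Passing to a concave envelope is ironing in the sense of Myerson [8], and is used for storage bids in [4]. Our examples are analyzed with a shadow-price martingale, as in the theory of transaction costs [9]. Their nested rare events resemble the extremal examples for prophet inequalities with dependent rewards [10].

Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. System Model

Time runs over $t=0,\dots,T-1$. The device has capacity $n$, charge limit $a$ and discharge limit $b$, all measured in stored energy, with $0<a,b\le n$. Its state of charge (SoC) satisfies

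$$x_0=0,\qquad 0\le x_{t+1}\le n,\qquad -b\le x_{t+1}-x_t\le a. \tag{1}$$

We call the device *fast* if $a=b=n$.

Let $p_t$ be the discounted revenue from discharging one stored unit. With round-trip efficiency $\eta\in(0,1]$, storing one unit costs $\kappa p_t$, where $\kappa=1/\eta$. Moving the SoC from $x$ to $y$ therefore earns

$$g(x,y,p)=p\,(x-y)^+-\kappa p\,(y-x)^+. \tag{2}$$

Energy left at the end is worth a constant $v\ge0$ per unit.

The prices form a Markov process, not necessarily homogeneous, with finite means and with $p_t$ in a closed interval $I_t\subseteq[0,\infty)$. Write $P_tf(p)=\mathbb E[f(p_{t+1})\mid p_t=p]$. For some $\rho\in(0,1)$ we assume:

- **(A1)** $P_t$ maps nondecreasing functions to nondecreasing functions.
- **(A2)** $\mathbb E[p_{t+1}\mid p_t=p]-\rho p$ is nonincreasing in $p$.

These assumptions cover the model $p_t=\lambda_t(p_{t-1})+\epsilon_t$ of [1] when prices are nonnegative and $\lambda_t$ is nondecreasing with slope at most $\rho$. They also allow noise that depends on the price.

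A *policy* chooses $x_{t+1}$ after observing $p_0,\dots,p_t$. It is a *bidding strategy* if, for every history $p_0,\dots,p_{t-1}$, the net discharge $x_t-x_{t+1}$ is nondecreasing in $p_t$. Independent randomization is allowed. Let $J^*$ and $J^{\rm bid}$ be the suprema of expected profit over policies and over bidding strategies.

Some bound on persistence is needed even without losses. Take $\eta=1$, $T=2$ and $v=0$, with $p_0$ uniform on $\{1,3\}$ and $p_1=2p_0-2$. It is profitable to buy only at the higher price, so $J^*>0=J^{\rm bid}$. Thus monotonicity of $\lambda_t$ alone, as assumed in [1], does not ensure a threshold policy.

## III. The Cost of Bidding

If $\rho>\eta$, there are a unique integer $k\ge1$ and a unique $\theta\in[0,1)$ with

$$\eta=(1-\theta)\rho^{2k-1}+\theta\rho^{2k+1}. \tag{3}$$

If $\rho\le\eta$, set $k=1$ and $\theta=0$. In both cases define

$$\Gamma=k+\theta. \tag{4}$$

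Thus $\Gamma=(1+\ln\eta/\ln\rho)/2$ whenever the right side is a positive integer, and $\Gamma$ is linear in $\eta$ between these points.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) For a fast device, a policy with one buying threshold and one selling threshold per period, depending only on $t$, earns at least*

$$J^*/\min\{\Gamma,\lceil T/2\rceil\}.$$

*(b) For every device,*

$$J^*\le\min\{\Gamma+\tfrac12,\ 2\Gamma-1\}\,J^{\rm bid}.$$

The proof is in Appendix I. The policy in (a) comes from a backward recursion of the type in [1]. The fixed-point equation for the selling threshold can now have several solutions, and we take the largest.

The form of $\Gamma$ has a simple explanation. Raising the current price by one raises the revenue from a sale by one. It raises the cost of replacing that energy $j$ periods later by up to $\kappa\rho^j$. Monotonicity is therefore threatened only by purchases within $\ln\eta/\ln\rho$ periods of a sale, and a fast device can sell in only every second period of such a window.

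The next theorem shows that this count is attained.

**Theorem 2.** *Let $\eta<\rho<1$ and $\varepsilon>0$. There are a horizon $T$ and a price process satisfying (A1) and (A2), with at most two price values per period, both positive, such that for $v=0$ and every device,*

$$J^{\rm bid}\le b,\qquad J^*\ge\min\{a,b\}\,(\Gamma-\varepsilon).$$

The proof is in Appendix II. Let $G$ be the supremum of $J^*/J^{\rm bid}$ over all horizons, terminal values and price processes satisfying (A1) and (A2) with $J^*>0$. Theorems 1 and 2 give

$$G=\Gamma\quad\text{for a fast device},\qquad \Gamma\le G\le\Gamma+\tfrac12\quad\text{whenever } a\ge b. \tag{5}$$

Equal limits on the grid side correspond to $a=\eta b$, and then $\eta\Gamma\le G\le\Gamma+\frac12$. For a fast device with $\eta=0.81$, the values are as follows.

| $\rho$ | at most 0.81 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| $G=\Gamma$ | 1 | 1.53 | 2.57 | 10.98 |
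| Guaranteed share of $J^*$ | 100% | 66% | 39% | 9% |

The noise in Theorem 2 depends on the price. The phenomenon also occurs within the additive model of [1]. Call a process *additive* if $p_t=\rho p_{t-1}+\epsilon_t$, prices are positive, and the innovations are independent, with arbitrary means and at most two values each.

**Theorem 3.** *Let $a\ge b$, $v=0$ and $\eta<1$.*

*(a) If $\eta<\rho<1$ and $T=4$, the supremum of $J^*/J^{\rm bid}$ over additive processes is at least*

$$1+\frac{\rho-\eta}{\rho(1-\eta\rho)}.$$

*(b) If $T=2K$ with $K\ge2$, the supremum over all $\rho<1$ and all additive processes is at least $K$. For a fast device it equals $K$.*

The proof is in Appendix III. By (a), the condition $\rho\le\eta$ for bidding to be optimal cannot be weakened in the additive model. By (b), any positive conversion loss can reduce the share earned by bids from all of $J^*$ to nearly $2/T$ of it.

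A small example in the limit $\rho=1$ shows the mechanism. Take a fast device with $n=1$, $\eta=1/2$ and $v=0$. Let $p_0=9.5$, and let $(p_1,p_2,p_3)$ equal $(18,\,8.5,\,19)$ or $(20,\,10.5,\,21)$ with equal probability. The optimal policy buys at time 0. It then sells at 18 in order to buy again, but holds at 20, and earns $3/2$ on average. A bid that sells at 18 must also sell at 20, and no bidding strategy earns more than 1.

## IV. Conclusion and Future Directions

For nonnegative, stochastically monotone prices, the worst-case cost of bidding is governed by $\ln\eta/\ln\rho$. We found it exactly for fast devices, and to within an additive $1/2$ for all devices with $a\ge b$.

Two gaps remain: we do not know whether the $1/2$ is needed, and we have not determined the worst case for additive noise at a fixed $\rho>\eta$. Our extremal examples rely on rare events and thin margins, so they do not estimate the loss in any particular market.

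## Appendix I – Proof of Theorem 1

We may assume that $n,a,b$ are integers, with $n=a=b=1$ for a fast device. Indeed, any device contains one with rational ratings that are at least $1-\varepsilon$ times as large. Any policy scaled by $1-\varepsilon$ is feasible for the smaller device. It then suffices to change units and let $\varepsilon\to0$.

Primes denote derivatives with respect to price, and inequalities between derivatives hold almost everywhere. Lipschitz functions that agree on a set have equal derivatives almost everywhere on it, so formulas with finitely many cases can be differentiated case by case.

For Lipschitz $f$ and $c\ge0$,

$$f'\le c\quad\Longrightarrow\quad (P_tf)'\le\rho c. \tag{6}$$

To see this, apply (A1) to $cp-f(p)$ and then use (A2). The same argument for $-f$ shows that $P_tf$ is Lipschitz.

### A. The strategy

We define functions backward in time, at integer SoC and with linear interpolation in between. Set $U_{T-1}(x,p)=vx$, and $U_t(x,\cdot)=P_tV_{t+1}(x,\cdot)$ for $t<T-1$. Let $W_t(\cdot,p)$ be the least concave majorant of $U_t(\cdot,p)$ on $[0,n]$. Its slopes

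$$m_t^i(p)=W_t(i,p)-W_t(i-1,p),\qquad i=1,\dots,n,$$

are nonincreasing in $i$. Define

$$\ell_t(p)=\#\{i:m^i_t(p)>\kappa p\},$$
$$h_t(p)=\#\{i:m^i_t(q)\ge q\text{ for some }q\in I_t\text{ with }q\ge p\}.$$

Both sets are initial segments of $\{1,\dots,n\}$, and $\ell_t\le h_t$. Let $y_t(x,p)$ be the feasible next SoC obtained by moving from $x$ toward $[\ell_t(p),h_t(p)]$, stopping on reaching it or at the rate limit. Put

$$V_t(x,p)=g(x,y_t(x,p),p)+W_t(y_t(x,p),p).$$

Dropping $t$ and $p$, set $R^i=(m^i-\kappa p)^+$ and $Q^i=(p-m^i)\mathbf 1\{i>h\}$. Both are nonnegative, and we take them to be zero for $i\notin\{1,\dots,n\}$. Then

$$V(x)=W(x)+\sum_{x<i\le x+a}R^i+\sum_{x-b<i\le x}Q^i. \tag{7}$$

All these functions are Lipschitz in $p$, by induction. For $W$, this holds because it is a maximum of finitely many convex combinations of values of $U$. For $Q^i$, it holds because $Q^i$ can switch from $0$ to $p-m^i$ only at the largest solution of $m^i(p)=p$.

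By (7), the marginal values $M^i=V(i)-V(i-1)$ are

$$M^i=\begin{cases}m^{i+a},& i\le\ell-a,\\ \kappa p,&\ell-a<i\le\ell,\\ m^i,&\ell<i\le h,\\ p,&h<i\le h+b,\\ m^{i-b},& i>h+b.\end{cases} \tag{8}$$

We call $h<i\le h+b$ the *sale block*. The terms $m^j$ in (8) have distinct indices, all greater than $\min\{a,\ell\}$.

Define

$$r_t=V_t(0,\cdot)-W_t(0,\cdot)=\sum_{j\le\min\{a,\ell_t\}}(m^j_t-\kappa p)\ge0.$$

Since $W_t(0,\cdot)=U_t(0,\cdot)$,

$$\hat J:=\mathbb E V_0(0,p_0)=\sum_t\mathbb E\,r_t(p_t). \tag{9}$$

Let $\mathcal A_t$ be the set of pairs $(N,c)$, with $N$ a Lipschitz function on $I_t$ and $c\ge0$, such that

$$N'+\sum_{i\in S}(m^i_t)'\le c|S|\qquad\text{for all }S\subseteq\{1,\dots,n\},$$

including the empty set. Define $\mathcal B_t$ in the same way with $M^i_t$ in place of $m^i_t$, but require the inequality at $p$ only for sets $S$ that avoid the sale block at $p$. Both sets are convex, and membership is preserved when $c$ increases.

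**Lemma 1.**

*(a) If $(N,c)\in\mathcal B_{t+1}$ and $c\ge1$, then $(P_tN,\rho c)\in\mathcal A_t$.*

*(b) $(0,\rho\kappa)\in\mathcal A_t$ and $(0,\kappa)\in\mathcal B_t$. In particular, $r_t'\le0$.*

*(c) If $(N,c)\in\mathcal A_t$, then $(N+r_t,c)\in\mathcal B_t$.*

*Proof.* (a) Terms in the sale block have derivative $1\le c$, so the inequality for $M_{t+1}$ holds for every $S$. By (6),

$$(P_tN)'+\sum_j\omega_j(P_tM^j_{t+1})'\le\rho c\sum_j\omega_j$$

for every $\omega\in\{0,1\}^n$. Being affine in $\omega$, this also holds for $\omega\in[0,1]^n$. Taking the concave majorant averages the numbers $P_tM^j_{t+1}$ over consecutive blocks of indices. Hence $\sum_{i\in S}m_t^i=\sum_j\omega_jP_tM^j_{t+1}$ for one of finitely many $\omega\in[0,1]^n$ with $\sum_j\omega_j=|S|$.

(b) Use backward induction from $m^i_{T-1}=v$. If $(0,\rho\kappa)\in\mathcal A_t$, then (8) gives $(0,\kappa)\in\mathcal B_t$, and (a) completes the step. Each summand of $r_t$ thus has nonpositive derivative.

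(c) Let $S$ avoid the sale block. At most $\min\{a,\ell\}$ of its indices have $M^i=\kappa p$. Pair these with distinct summands $m^j-\kappa p$ of $r_t$. Discard the other summands, whose derivatives are nonpositive. What remains of $r_t+\sum_{i\in S}M^i$ is a sum of $|S|$ terms $m^j$ with distinct indices, to which the hypothesis applies. ∎

**Lemma 2.** *Some bidding strategy earns at least $\hat J$.*

*Proof.* The function $h_t$ is nonincreasing by definition, and $\ell_t$ is nonincreasing by Lemma 1(b). Hence $y_t(x,p)$ is nonincreasing in $p$.

At time 0 use $y_0(0,\cdot)$. At time $t\ge1$, given any real SoC $x$, choose integers $x',x''$ and $\beta\in[0,1]$ with $x=\beta x'+(1-\beta)x''$ and

$$W_{t-1}(x,p_{t-1})=\beta U_{t-1}(x',p_{t-1})+(1-\beta)U_{t-1}(x'',p_{t-1}).$$

Submit the curve $y(p)=\beta y_t(x',p)+(1-\beta)y_t(x'',p)$. It is feasible and nonincreasing in $p$. Since $g$ is jointly concave in its first two arguments and $W_t$ is concave,

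$$g(x,y(p),p)+W_t(y(p),p)\ge\beta V_t(x',p)+(1-\beta)V_t(x'',p).$$

The conditional expectation of the right side is $W_{t-1}(x,p_{t-1})$. Summing over $t$ proves the lemma. ∎

For $n=1$ we have $W=U$ and no mixing occurs, so the strategy is the two-threshold policy of Theorem 1(a).

### B. Bounding a missed sale

Set $r_s=0$ for $s\ge T$, write $r_s$ for $r_s(p_s)$ inside expectations, and define

$$w_t(p)=\mathbb E\Big[\sum_{j=1}^{2k-2}r_{t+j}+\theta\,(r_{t+2k-1}+r_{t+2k})\ \Big|\ p_t=p\Big]. \tag{10}$$

The weights in (10) sum to $2(\Gamma-1)$.

**Lemma 3.** $(w_t,1)\in\mathcal A_t$.

*Proof.* For $s\ge T$ put $\mathcal A_s=\mathcal B_s=\{(0,c):c\ge0\}$. Lemma 1 remains valid, because $m_{T-1}$ is constant.

Let $s=t+2k-1$. We have $(0,\kappa)\in\mathcal B_s$. If $\theta>0$, then $\rho\kappa>1$. Starting from $(0,\rho\kappa)\in\mathcal A_{s+1}$ and applying parts (c), (a), (c) of Lemma 1 gives

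$$(r_s+P_sr_{s+1},\ \rho^2\kappa)\in\mathcal B_s.$$

By the definition of $k$ and $\theta$, we have $\kappa(1-\theta+\theta\rho^2)\le\rho^{1-2k}$. Convexity therefore gives, whether or not $\theta=0$,

$$\big(\theta(r_s+P_sr_{s+1}),\ \rho^{1-2k}\big)\in\mathcal B_s.$$

Now apply (a) $2k-1$ times, with (c) between consecutive applications. Each use of (a) has $c\ge1/\rho$ and multiplies $c$ by $\rho$. The uses of (c) add $r_{s-1},\dots,r_{t+1}$. The result is $(w_t,1)\in\mathcal A_t$. ∎

For integer $x$, define the Lipschitz function

$$D_t(x,p)=\sum_{i\le\min\{x,h_t(p)\}}(p-m^i_t(p))^+=\sum_{i\le x}\big[(p-m_t^i)^+-Q_t^i\big].$$

We claim that

$$D_t(x,p)\le w_t(p). \tag{11}$$

Let $S$ index the positive terms in the first sum, and assume that it is nonempty. There is $q\ge p$ with $m_t^i(q)\ge q$ for all $i\le h_t(p)$. By Lemma 3, the function $u\mapsto w_t(u)+\sum_{i\in S}(m_t^i(u)-u)$ is nonincreasing. It is nonnegative at $q$, hence at $p$, which proves (11).

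### C. Comparison with the optimal policy

By backward induction, the optimal value function is concave and piecewise linear in the SoC, with integer breakpoints. Some optimal policy therefore has integer states $x_t$. Along it, define

$$\Delta_t=g(x_t,x_{t+1},p_t)+U_t(x_{t+1},p_t)-V_t(x_t,p_t).$$

Telescoping gives

$$J^*=\hat J+\sum_t\mathbb E\Delta_t. \tag{12}$$

Since $U\le W$, equation (7) shows that $\Delta_t\le0$ when the optimal policy buys or idles. When it sells, the terms with $i>h_t$ are covered by the $Q^i_t$ in (7), so

$$\Delta_t\le\sum_{x_{t+1}<i\le\min\{x_t,h_t\}}(p_t-m_t^i)\le D_t(x_t,p_t)\le w_t(p_t). \tag{13}$$

Summing (13) and using (9) gives $J^*\le(2\Gamma-1)\hat J$.

For a fast device, (10), (12) and (13) give

$$J^*\le\hat J+\sum_s\mathbb E\big[r_s(p_s)\,C_s\big],$$

where $C_s$ counts the sales at times $s-2k+2,\dots,s-1$ with weight 1, and those at times $s-2k$ and $s-2k+1$ with weight $\theta$. Sales cannot occur in consecutive periods, so $C_s\le k-1+\theta$. For $s\le T-1$ the counted sales also lie in $\{1,\dots,T-2\}$, so $C_s\le\lceil T/2\rceil-1$. With Lemma 2, this proves part (a).

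A general device can sell in consecutive periods. The next lemma lets two such sales share one window.

**Lemma 4.** *For $t\le T-2$,*

$$\mathbb E[\Delta_t+\Delta_{t+1}]\le\mathbb E\big[(r_{t+1}+w_{t+1})(p_{t+1})\big].$$

*Proof.* Condition on the history through time $t$. Write $p=p_t$, $x=x_t$, $y=x_{t+1}$, and

$$f=r_{t+1}+w_{t+1}-D_{t+1}(y,\cdot).$$

By (11), $f\ge0$. Since $\Delta_{t+1}\le D_{t+1}(y,p_{t+1})$, it suffices to prove $\Delta_t\le P_tf(p)$. We may assume $\Delta_t>0$.

First we show that for every integer $z$ with $y<z\le n$,

$$f'+\sum_{y<i\le z}(M^i_{t+1})'\le z-y. \tag{14}$$

At a given price at time $t+1$, let $S$ index the positive terms of $D_{t+1}(y,\cdot)$. If $S$ is empty, (14) follows from Lemma 3 and Lemma 1(c), since each term in the sale block has derivative 1.

If $S$ is nonempty, then $\ell_{t+1}<y$. By (8), each $M^i_{t+1}$ with $i>y$ either lies in the sale block or equals some $m^j_{t+1}$ with $j>\min\{y,h_{t+1}\}$. These indices $j$ form a set $S'$ disjoint from $S$. Using $r_{t+1}'\le0$, the left side of (14) is at most

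$$w_{t+1}'+\sum_{j\in S\cup S'}(m_{t+1}^j)'-|S|+(z-y-|S'|).$$

By Lemma 3 this is at most $z-y$, proving (14).

Since $\Delta_t>0$, the optimal policy sells, and (13) gives $y<\bar x:=\min\{x,h_t(p)\}$. Moreover $V_t(x,p)\ge p(x-\bar x)+W_t(\bar x,p)$ by (7). Choose $q\ge p$ with $m_t^{\bar x}(q)\ge q$, and let $z\ge\bar x$ be the largest index with $m^z_t(q)\ge q$. Then $z$ is a kink or an endpoint of $W_t(\cdot,q)$, so $W_t(z,q)=U_t(z,q)$. Consequently

$$\Psi(u):=(z-y)u-U_t(z,u)+U_t(y,u)$$

satisfies $\Psi(q)\le(z-y)q-W_t(z,q)+W_t(y,q)\le0$.

Concavity of $W_t(\cdot,p)$ and $W_t\ge U_t$ give

$$0<\Delta_t\le p(\bar x-y)+U_t(y,p)-W_t(\bar x,p)\le\frac{\bar x-y}{z-y}\,\Psi(p),$$

so $\Delta_t\le\Psi(p)$. By (14) and (6), $P_tf-\Psi$ is nonincreasing. It is nonnegative at $q$, hence at $p$. Thus $\Delta_t\le P_tf(p)$. ∎

We have $\Delta_0\le0$ because the device starts empty, and $\Delta_{T-1}\le0$ because $w_{T-1}=0$. Summing Lemma 4 over $t$ therefore yields

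$$2\sum_t\mathbb E\Delta_t\le(2\Gamma-1)\hat J.$$

By (12), $J^*\le(\Gamma+\frac12)\hat J$. With Lemma 2, this proves part (b). ∎

## Appendix II – Proof of Theorem 2

Both lower bounds use the following lemma. Let $T=2K$, $v=0$ and $0<\delta<1$. Let $E_0\supset\dots\supset E_{K-1}$ be events with $\mathbb P(E_j)=\delta^j$, where $E_j$ is determined by the prices before time $2j$.

**Lemma 5.** *Let $Y_t$ be a martingale for the price filtration with $Y_{T-1}=p_{T-1}\ge\delta^{-K}$, and let $\gamma_j\in[0,1]$. Suppose that:*

1. *The prices $p_0,\dots,p_{2j}$ are constant on $E_j$, and $p_{T-1}$ is constant on $E_{K-1}$. For $j\le K-2$, the price $p_{2j+1}$ is smaller on $E_{j+1}$ than on $E_j\setminus E_{j+1}$.*
2. *$Y_t-\kappa p_t=\gamma_j\delta^{-j}$ when $t=2j$ and $E_j$ occurs, and $Y_t-\kappa p_t\le0$ in all other cases.*
3. *$Y_t-p_t\ge\delta^{-j}$ for $t\in\{2j,2j+1\}$ with $t\le T-2$.*

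*Then $J^{\rm bid}\le b$, and*

$$J^*\ge\min\{a,b\}\Big(\sum_{j=0}^{K-1}\gamma_j-\sum_{j=0}^{K-2}\mathbb E\big[(Y_{2j+1}-p_{2j+1})\mathbf 1_{E_{j+1}}\big]\Big). \tag{15}$$

*Proof.* For any policy put $d_t=x_{t+1}-x_t$. The martingale property gives $\mathbb E\sum_td_tY_t=\mathbb E[x_TY_{T-1}]$. Hence the expected profit equals

$$\mathbb E\Big[\sum_t d_t^+(Y_t-\kappa p_t)-\sum_t(-d_t)^+(Y_t-p_t)-x_TY_{T-1}\Big]. \tag{16}$$

Consider the policy that buys $\min\{a,b\}$ at time $2j$ on $E_j$, sells it at time $2j+1$ on $E_{j+1}$ (for $j\le K-2$), and otherwise holds it and sells at time $T-1$. Substituting in (16) gives (15).

Now take a bidding strategy. After conditioning on its randomization, we may assume that it is deterministic. Let $\bar d_t$ and $\bar x_T$ be its trades and final SoC on $E_{K-1}$. We bound the three terms of (16).

By conditions 1 and 2, purchases contribute at most $\sum_t\bar d_t^{\,+}$.

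For $t\in\{2j,2j+1\}$ with $t\le T-2$, the strategy sells at least $(-\bar d_t)^+$ on all of $E_j$. For even $t$ this holds because the history is the same. For odd $t$ it holds because the past is the same and the current price is at least as high. By condition 3, the sales at time $t$ contribute at most $-(-\bar d_t)^+$. Sales at time $T-1$ contribute zero.

The last term contributes at most $-\bar x_T$, since $\delta^{K-1}Y_{T-1}\ge1$.

Because $\sum_t\bar d_t=\bar x_T$, the profit is at most

$$\sum_t\bar d_t^{\,+}-\sum_{t\le T-2}(-\bar d_t)^+-\bar x_T=(-\bar d_{T-1})^+\le b.\qquad∎$$

To prove Theorem 2, let $\xi_0,\dots,\xi_{K-2}$ be independent, each equal to $\rho/\delta$ with probability $\delta$ and to $0$ otherwise. Let $E_j$ be the event that $\xi_0,\dots,\xi_{j-1}$ are all nonzero. For $j\le K-2$, define

$$z_0=\eta\rho^{-2k},\qquad z_{2j+1}=\xi_jz_{2j},\qquad z_{2j+2}=\rho z_{2j+1}.$$

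Then $z_{2j}$ equals $\bar z_{2j}:=\eta\rho^{2(j-k)}\delta^{-j}$ on $E_j$ and is zero elsewhere. Set $\gamma_j=\min\{1,\rho^{2(j-k)}\}$. For a large constant $F$, take $Y_t\equiv F$ and

$$p_{2j}=\eta(F-\gamma_j\delta^{-j})+\bar z_{2j}-z_{2j}\qquad(j\le K-1),$$
$$p_{2j+1}=F-\delta^{-j}-z_{2j+1}\qquad(j\le K-2),\qquad p_{T-1}=F.$$

Let $I_t$ be the interval spanned by the at most two values of $p_t$, and extend the transitions to $I_t$ by the same formulas. Each transition is a random nondecreasing affine map from $I_t$ into $I_{t+1}$. Its mean slope is $\rho$, or $0$ at the last step. Thus (A1) and (A2) hold.

Condition 1 of Lemma 5 is immediate. At even times condition 2 holds because $\kappa\bar z_{2j}\ge\gamma_j\delta^{-j}$. At odd times condition 3 holds because $z_{2j+1}\ge0$. The remaining inequalities, and positivity of prices, hold for large $F$ because $\eta<1$.

Lemma 5 gives $J^{\rm bid}\le b$ and

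$$\frac{J^*}{\min\{a,b\}}\ge\sum_{j=0}^{K-1}\gamma_j-\sum_{j=0}^{K-2}\big(\delta+\eta\rho^{2(j-k)+1}\big).$$

Let $\delta\to0$ and then $K\to\infty$. By (3), the right side tends to

$$k+\frac{1-\eta\rho^{1-2k}}{1-\rho^2}=k+\theta=\Gamma.\qquad∎$$

## Appendix III – Proof of Theorem 3

Let $T=2K$ with $K\ge2$, and set

$$L=\frac{\delta^{1-K}}{(\kappa-\rho)\rho^{T-3}}.$$

Define $z_0=0$ and $z_t=\rho z_{t-1}+\zeta_t$. At times $t=1,3,\dots,T-3$, the shocks $\zeta_t$ are independent, equal to $-(1-\delta)L$ with probability $\delta$ and to $\delta L$ otherwise. At other times $\zeta_t=0$. Let $E_j$ be the event that the first $j$ random shocks are negative.

The shocks have mean zero, so $Y_t=F+\rho^{T-1-t}z_t$ is a martingale. Set $p_t=\mu_t+z_t$, with $\mu_{T-1}=F$ and the other constants chosen as follows:

- At $t=2j$, require $Y_t-\kappa p_t=\delta^{-j}$ at the smallest value of $z_t$, which is its value on $E_j$.
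- At $t=2j+1\le T-3$, require $Y_t-p_t=\delta^{-j}$ at the largest value of $z_t$.

For large $F$ the prices are positive, and the process is additive. We take $I_t$ to be the interval spanned by the values of $p_t$.

We check Lemma 5 with every $\gamma_j=1$. Condition 1 is immediate. Outside $E_j$, the variable $z_{2j}$ exceeds its minimum by at least $\rho^{T-3}L$. Also $Y_{2j}-\kappa p_{2j}$ decreases in $z_{2j}$ at rate at least $\kappa-\rho$. So outside $E_j$ it is at most $\delta^{-j}-\delta^{1-K}\le0$, which gives condition 2 at even times. Condition 3 holds at odd times because $Y_t-p_t$ decreases in $z_t$. The remaining inequalities hold for large $F$, since $\mu_t-\eta F$ is independent of $F$ at even times and $\mu_t-F$ is independent of $F$ at odd times.

The range of $z_{2j+1}$ has length at most $(j+1)L$. Hence on $E_{j+1}$,

$$Y_{2j+1}-p_{2j+1}\le\delta^{-j}+(1-\rho^{T-2})(j+1)L.$$

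Since $a\ge b$, Lemma 5 gives $J^{\rm bid}\le b$ and

$$\frac{J^*}{b}\ge K-(K-1)\delta-(1-\rho^{T-2})L\sum_{j=0}^{K-2}(j+1)\delta^{j+1}. \tag{17}$$

For $K=2$, the right side equals

$$2-\delta-\frac{1-\rho^2}{\rho(\kappa-\rho)}=1+\frac{\rho-\eta}{\rho(1-\eta\rho)}-\delta.$$

Letting $\delta\to0$ proves (a).

For (b), fix $\delta$ and let $\rho\to1$. Then $L$ stays bounded because $\kappa>1$, so the right side of (17) tends to $K-(K-1)\delta$. Now let $\delta\to0$. The matching upper bound for a fast device is Theorem 1(a). ∎
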